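\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\def\mcS{{\mathcal S}}
\def\mcH{{\mathcal H}}
\def\mcK{{\mathcal K}}
\def\mcR{{\mathcal R}}

\title{The Simple Strategy-Iteration Method Takes $\widetilde\Theta(n^5)$ Iterations in the Worst Case on Turn-Based Deterministic Forward Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mei, Sun, and Ye proved that simple strategy iteration solves every Turn-Based Deterministic Forward Game (TBDFG) with $n$ states and $m$ actions in $O(n^3m^2\log^2n)$ iterations and $O(n^6m^4\log^4n)$ simplex pivot steps. We study how far these bounds can be lowered. For all large $n$ and $n\le m\le n^2$, we construct a TBDFG and an initial strategy from which their method makes $\Omega(nm^2)$ iterations and $\Omega(n^3m^2)$ pivot steps, however ties are broken. The game has polynomial encoding length and a discount factor exponentially close to one. The best earlier lower bound known to us is $\Omega(n^2)$, inherited from shortest paths. To measure the strength of the construction, we also prove upper bounds of $O(n^3m\log^3n)$ iterations and $O(n^4m^2\log^4n)$ pivot steps. Hence the worst-case number of iterations on $n$ states is $n^5$ up to logarithmic factors. It also follows that the worst-case pivot count of the method exceeds that of backward propagation over strongly connected components by a factor $\Omega(n/\log^2n)$.
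\end{abstract}

\section{Introduction}

A Turn-Based Deterministic Game (TBDG) is a stochastic game \cite{shapley} in which two players move a token along the edges of a directed graph. The owner of the current state selects the next edge. Player~1 minimizes the discounted sum of the edge costs, and Player~2 maximizes it. If only one player has choices, the game is a deterministic Markov decision problem (MDP).

\begin{defi}[{\bf TBDG}]
A TBDG consists of $n$ states, partitioned into $\mcS^1$ and $\mcS^2$, a set of $m$ actions, and a discount factor $\gamma\in(0,1)$. An action $a=(s,s')$ leads from $s$ to $s'$, has cost $c_a$, and belongs to the owner of $s$. Every state has at least one action.
\end{defi}

\begin{defi}[{\bf Strategies, values, and gains}]
A strategy selects one action at each state of a player. The value vector $v^\pi$ of a strategy profile $\pi=(\sigma,\tau)$ solves $v(s)=c_a+\gamma v(s')$ for all selected actions $a=(s,s')$. The reduced cost of an action is $r^\pi_a=c_a+\gamma v^\pi(s')-v^\pi(s)$. Its \emph{gain} is $-r^\pi_a$ if it belongs to Player~1, and $r^\pi_a$ otherwise.
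\end{defi}

The strategy $\tau$ is an \emph{optimal counter strategy} against $\sigma$ if no action of Player~2 has positive gain. It then maximizes all values simultaneously. A profile is \emph{optimal} if no action has positive gain. All optimal profiles have the same value vector $v^*$.

\subsection{Literature and background}

For a fixed discount factor, Ye \cite{ye} proved that the simplex method with Dantzig's largest-gain rule is strongly polynomial on MDPs. Hansen, Miltersen, and Zwick \cite{hmz} proved the corresponding result for strategy iteration on games. Jia, Wen, and Ye \cite{jwy} treated the \emph{simple} strategy-iteration method, in which Player~1 makes one largest-gain pivot and Player~2 then reoptimizes.

When the discount factor is part of the input, Post and Ye \cite{py} showed that Dantzig's rule remains strongly polynomial on deterministic MDPs. Hansen, Kaplan, and Zwick \cite{hkz} lowered their bound to $O(n^2m^2\log^2n)$. For shortest paths they proved an upper bound of $O(nm\log n)$ and a lower bound of $\Omega(n^2)$. Mei, Sun, and Ye \cite{msy} extended the analysis of Post and Ye to the following games.

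\begin{defi}[{\bf TBDFG} \cite{msy}]
A TBDG is a \emph{forward game} if every directed cycle consists of actions of a single player.
\end{defi}

On these games, they bound simple strategy iteration by $O(n^3m^2\log^2n)$ iterations and $O(n^6m^4\log^4n)$ pivot steps. They also give an algorithm that solves the strongly connected components (SCCs) in reverse topological order with $O(n^3m^2\log^2n)$ pivot steps. These upper bounds do not show that either algorithm is slower than the other.

Recent exponential lower bounds do not address this question. Those of Mei \cite{mei} and Qiao and Yao \cite{qy} for simple strategy iteration use cycles shared by both players. That of Zhong and Ye \cite{zy} for deterministic MDPs concerns Howard's rule. On forward games, we know of no lower bound for simple strategy iteration beyond the quadratic one in \cite{hkz}. Our contributions are as follows.

\begin{itemize}
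\item For all large $n$ and $n\le m\le n^2$, we construct a TBDFG on which the method makes $\Omega(nm^2)$ iterations from a specified initial strategy. The discount factor depends on $n$ and $m$.
\item We extend this game so that $\Omega(nm^2)$ of the counter strategies each cost $\Omega(n^2)$ pivot steps, when computed as prescribed in \cite{msy}. The total of $\Omega(n^3m^2)$ separates the worst cases of the two algorithms of \cite{msy}.
\item We show that, up to logarithmic factors, the first bound is optimal when $m=\Theta(n^2)$, and the second is within a factor $n$ of optimal throughout the range.
\end{itemize}

Postponing a decisive pivot by offering more attractive ones is a standard device in lower bounds; see Friedmann \cite{friedmann}. A single quadratic simplex run is also already known from \cite{hkz}. The difficulty here is to make slow runs recur while all values decrease and no cycle is shared. Our upper bounds follow \cite{py,msy} in cutting the run at new cycles, and they adapt the $O(nm\log n)$ estimate of \cite{hkz}.

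Subsection~\ref{sec:prelim} lists the results that we use. Section~\ref{sec:iter} proves the iteration lower bound, and Section~\ref{sec:pivot} proves the pivot lower bound. Section~\ref{sec:upper} contains the upper bounds, and Section~\ref{sec:summary} concludes.

\subsection{Preliminaries}\label{sec:prelim}

Throughout, $\delta=1-\gamma$ and $[N]=\{1,\dots,N\}$. We write $s\to s'\,[c]$ for an action of cost $c$, and omit the cost when it is zero. Let $\pi_k=(\sigma_k,\tau_k)$ be the profiles produced by Algorithm~1 below. Let $v_k$ be their value vectors, and let $\Delta_k$ be the largest gain of Player~1 under $\pi_k$.

\begin{prop}\label{known}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item On every TBDG, $v_k\ge v_{k+1}\ge v^*$, and the algorithm ends at an optimal profile \cite{jwy,msy}.
\item On every TBDG, it makes $O\bigl(\frac{nm}{\delta}\log\frac n\delta\bigr)$ iterations \cite{jwy}.
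\item On a deterministic MDP with a uniform discount factor, the simplex method with the largest-gain rule makes $O(n^2m^2\log^2n)$ pivot steps \cite{hkz}.
\end{enumerate}
\end{prop}

If the action $a=(s,s')$ enters $\sigma_k$, then (i) gives
\begin{equation}\label{drop}
v_{k+1}(s)\le c_a+\gamma v_k(s')=v_k(s)-\Delta_k .
\end{equation}

\section{Simple strategy-iteration algorithm and an iteration lower bound}\label{sec:iter}

We study the algorithm in the form given in \cite{msy}. All ties may be broken arbitrarily.

\medskip
\noindent{\bf Algorithm 1 (Simple strategy iteration).} Start from $\sigma_0$ and an optimal counter strategy $\tau_0$. For $k=0,1,\dots$, while $\Delta_k>0$, do the following.
\begin{enumerate}
\item Obtain $\sigma_{k+1}$ by pivoting in an action of Player~1 with gain $\Delta_k$.
\item Fix $\sigma_{k+1}$. Starting from $\tau_k$, repeatedly pivot in an action of Player~2 with largest gain, until an optimal counter strategy $\tau_{k+1}$ is reached.
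\end{enumerate}

Fix integers $N\ge3$ and $1\le M\le N$. Our game has $O(N)$ states and $O(NM)$ actions. Its main part is an acyclic game $\mcH$ with two terminals. When the second terminal is much more expensive than the first, $\mcH$ returns to a starting configuration. When their values become equal, $\mcH$ runs for $\Omega(N^2M)$ iterations. Two counters, owned by Player~1, lower the terminals alternately and restart $\mcH$ a total of $NM$ times.

\subsection{An acyclic game that can be restarted}

For $j\in[M]$ and $0\le i\le N$, put
\[
U_{j,i}=2N\cdot100^{(M-j+1)(N+1)-i},\qquad U_j=U_{j,0}.
\]
In lexicographic order, each $U_{j,i}$ is $100$ times the next one, and the last is $200N$.

The game $\mcH$ has terminals $T_1$ and $T_2$. For $j\in[M]$, Player~1 owns three \emph{fuses}, each with two actions:
\[
e_j\to T_1\,[5U_j],\ T_2;\qquad
e'_j\to T_1\,[5U_j],\ \hat e_j;\qquad
e''_j\to T_1\,[2U_j],\ T_2 .
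\]
Player~2 owns the states
\[
\hat e_j\to T_2,\ e''_j\quad(j\in[M]);\qquad
g_j\to g_{j-1},\ e'_{j-1},\ e_j\quad(j\in[M+1]),
\]
where actions to undefined states are omitted.

A \emph{bank} with base state $S$ and weight $\lambda$ has its own copies of the following states:
\[
\begin{array}{lll}
\text{Player 2:}& y_j\to S,\ g_j & (j\in[M+1]),\\
\text{Player 1:}& x_i\to y_1\,[\lambda U_{1,i}],\ \dots,\ y_M\,[\lambda U_{M,i}],\ y_{M+1} & (i\in[N]),\\
\text{Player 2:}& o\to x_1,\dots,x_N .
\end{array}
\]
We call $o$ the \emph{output} and the states $x_i$ \emph{movers}. A mover is \emph{parked} if it uses $y_{M+1}$. There are seven banks:
\[
\begin{array}{l|ccccccc}
\text{output}&o_1&o_2&o_3&o_4&o_5&o_6&o_7\\ \hline
\text{base}&T_1&o_1&T_1&o_3&P&P&P'\\
\text{weight}&3&3&1&1&1&1&1
\end{array}
\]
Finally, Player~1 owns the \emph{followers}
\[
f_k\to o_2\,[2N-k],\ o_4\qquad(k\in[2N]),
\]
and Player~2 owns $P\to f_1,f_3,\dots,f_{2N-1}$ and $P'\to f_2,f_4,\dots,f_{2N}$. The graph is acyclic, and every path costs at most $6U_1$. The last three banks matter only in Section~\ref{sec:pivot}.

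We first analyze $\mcH$ without discounting. Set $h(T_1)=0$, and let $h(T_2)$ be a nonnegative integer. Given a strategy of Player~1, the \emph{height} $h(s)$ is the largest sum of path cost and terminal height that Player~2 can obtain from $s$. The \emph{nominal gain} of an action $a=(s,s')$ of Player~1 is the integer $h(s)-c_a-h(s')$. A strategy is \emph{ready} if every fuse uses $T_1$ and every mover is parked.

\begin{defi}[{\bf Sweep}]
A sweep of scale $c=U_{j,i}$ consists of $2N$ consecutive pivots that move $f_1,\dots,f_{2N}$, in this order, from $o_2$ to $o_4$, during which the following hold.
\begin{enumerate}[label=(\roman*)]
\item $h(o_2)=6c$, $h(o_4)=2c$, and $h(g_l)\le c/20$ for all $l$.
\item In each bank, $x_i$ uses an action of cost $\lambda c$, and every other mover uses an action of cost at most $\lambda c/100$.
\end{enumerate}
\end{defi}

\begin{lemma}\label{acyclic}
\begin{enumerate}[label=(\roman*)]
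\item If $h(T_2)>5U_1$ and no nominal gain is positive, then the strategy is ready.
\item Let $h(T_2)=0$. Start from a ready strategy, and pivot in an action of largest nominal gain as long as that gain is positive. Every such run contains $M(N-1)$ disjoint sweeps.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A fuse that does not use $T_1$ has height at least $h(T_2)$, so it has an improving action. Hence all fuses use $T_1$, and $h(g_l)=5U_1$ for all $l$. All states $y_l$ of a bank then have the same height, so parking is the unique best action of each mover.

(ii) Say that \emph{round $j$} starts when all movers are parked and exactly the fuses of index less than $j$ have left $T_1$. A ready strategy starts round~$1$. We show that round $j\le M$ pivots no fuse of another index, contains $N-1$ sweeps, and leads to the start of round $j+1$.

During round $j$, the height $h(g_l)$ is nondecreasing in $l$, zero for $l<j$, independent of $l$ for $l>j$, and at most $5U_j$. An action to $y_l$ with $l<j$ costs at least $100U_j$ and is not improving. Parking is strictly better than an action to $y_l$ with $j<l\le M$. Thus every mover is either parked or \emph{loaded}, by which we mean that it uses $y_j$. In a given bank, put $D=h(y_{M+1})-h(y_j)$. Then $0\le D\le h(g_{M+1})-h(g_j)$, and
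\begin{equation}\label{mover}
\text{loading $x_i$ has gain } D-\lambda U_{j,i},\qquad
\text{parking $x_i$ has gain }\lambda U_{j,i}-D .
\end{equation}

\emph{Loading.} At the start, $D=0$ in every bank and $h(o_2)=h(o_4)$. So no mover can improve, and the followers have gain at most $2N$. The fuses $e_j,e'_j,e''_j$ have gains $5U_j,3U_j,2U_j$, and later fuses have smaller gains. Hence $e_j$ moves first. Now $h(g_j)=0$ and $h(g_{M+1})=5U_j$.

Suppose that some mover is still parked, and take the first bank in the table that contains one. All earlier banks are loaded, so its base has height at most $6U_{j,1}+2N\le0.07U_j$. By \eqref{mover}, loading this mover has gain at least $4.9U_j$. Parking a mover has gain at most $0.03U_j$. Therefore only loading pivots and follower pivots occur until all movers are loaded. The followers then have gain at most $0.07U_j$, so $e'_j$ and $e''_j$ move next. From now on, all heights $h(g_l)$ and all gains of fuses are at most $U_{j,N}/20$.

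\emph{Parking.} We proceed by induction on $i\in[N]$. Suppose that in every bank exactly $x_1,\dots,x_{i-1}$ are parked, and put $c=U_{j,i}$. By \eqref{mover}, parking $x_i$ has gain between $(\lambda-0.05)c$ and $\lambda c$. Every other pivot of a mover or a fuse has gain at most $0.05c$. The output of a bank is exactly $\lambda c$ above its base until $x_i$ parks, and between $0$ and $0.05c$ above it afterwards. Since $2N\le0.01c$, the next pivots come in four groups.
\begin{enumerate}
\item We have $h(o_2)=6c$ and $h(o_4)=2c$. A follower $f_k$ that uses $o_2$ has gain $4c+2N-k>3c$. These followers move to $o_4$ in increasing order of $k$.
\item The two movers $x_i$ of weight $3$ park. Until both have done so, $h(o_2)\ge3c$, and no follower can improve.
\item Now $h(o_2)\le0.1c$. Every follower has gain more than $1.8c$ and returns to $o_2$.
\item The five movers $x_i$ of weight $1$ park, because the followers now have gain at most $0.11c$.
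\end{enumerate}
This gives the induction hypothesis for $i+1$, with all followers at $o_2$. Hence the first group is a sweep for each $i\ge2$. After step $i=N$, round $j+1$ starts.
\end{proof}

\subsection{Counters that create many cycles}

Put $W=10U_1$. For every integer $t$, define
\[
Z_t=10^{6(NM+1-t)}W,\qquad \bar Z=Z_{-3N},\qquad
\delta=\frac1{10^7N\bar Z},\qquad \mu_t=\delta Z_t,\qquad \theta_t=10^3\mu_t .
\]
This fixes $\gamma=1-\delta$. The cost $\theta_t$ serves as a timer, since it is negligible next to $\mu_{t-1}$ and dominant next to $\mu_t$.

For $L\in\{6,7,8\}$, the \emph{counter} $\mcK_L$ has an input state $\ell_0$ and the following states of Player~1.
\begin{itemize}
\item A path $\ell_{L-3}\to\dots\to\ell_1\to\ell_0$.
\item \emph{Relays} $w_j$ and $w'_j$ for $-2\le j\le M$. Each has an \emph{idle} action to $\ell_0$ of cost $\theta_{Nj-2}$. Their \emph{active} actions are $w_j\to\ell_{L-3}$ and $w'_j\to\ell_1$.
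\item $2N$ states $u_i$, indexed modulo $2N$. For each integer $-2N\le i\le NM$, there are two actions,
\[
\text{work $i$: }\ u_i\to w_{\lfloor i/N\rfloor}\,[(1-\gamma^L)Z_i/\gamma],\qquad
\text{rest $i$: }\ u_i\to w'_{\lfloor i/N\rfloor}\,[\theta_{i+2N-1}].
\]
\item An \emph{output} $z$ with a zero-cost action to every $u_i$.
\end{itemize}
All these costs lie in $[0,\delta\bar Z]$.

\begin{defi}[{\bf Position}]
A counter is in position $t$ if the following hold.
\begin{enumerate}[label=(\roman*)]
\item $z$ uses $u_t$, and $u_t$ uses work $t$.
\item For $t-2N<i<t$, the state $u_i$ uses rest $i$, except that $u_{t-1}$ may use work $t-1$.
\item The relays $w_j,w'_j$ are active if $Nj-2<t$, and idle otherwise.
\end{enumerate}
\end{defi}

In position $t$, the path from $z$ to $\ell_0$ has $L$ actions, and
\begin{equation}\label{contract}
v(z)=(1-\gamma^L)Z_t+\gamma^Lv(\ell_0).
\end{equation}

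We now assemble the discounted game. Identify both the input and the output of $\mcK_7$ with $T_1$. Identify both the input and the output of $\mcK_6$ with $T_2$. By \eqref{contract}, a terminal has value exactly $Z_t$ when its counter is in position $t$.

We make two further changes for use in Section~\ref{sec:pivot}. First, we insert $\mcK_8$ between the sixth bank and $P$: its input is $P$, and its output becomes the base of that bank. Second, we multiply the costs of that bank by $1+6\kappa/\gamma$, where
\[
\kappa=\gamma^3(1-\gamma^8)\in[7\delta,8\delta].
\]
Heights and nominal gains still refer to the unchanged game $\mcH$.

Every cycle lies in $\mcK_6$ or $\mcK_7$, so the game is a TBDFG. It has fewer than $100N$ states, and this remains true after the extension in Section~\ref{sec:pivot}. The initial strategy puts all three counters in position $0$ and is arbitrary on $\mcH$.

\begin{lemma}\label{approx}
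Suppose that $v(T_1)\le v(T_2)$ and that both lie in $\{Z_0,\dots,Z_{NM}\}$. Put $h(T_2)=v(T_2)-v(T_1)$. Under an optimal counter strategy, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $|v(s)-v(T_1)-h(s)|\le10^{-3}$ for every state $s$ of $\mcH$.
\item The gains of Player~1 in $\mcH$ are within $0.01$ of the nominal gains.
\item All gains in the counters are at most $0.01$.
\end{enumerate}
\end{lemma}

\begin{proof}
All values involved lie in $[0,\bar Z]$. Along one action, ignoring the discount causes an error of at most $\delta\bar Z$. So does ignoring a cost in $\mcK_8$ or the change of a cost in the sixth bank. The error along any path to a terminal is therefore at most $200N\delta\bar Z<10^{-3}$. Maximizing over the strategies of Player~2 gives (i), and (ii) follows. Inside a counter, every path reaches the input within eight actions. The same estimate puts each value within $16\delta\bar Z$ of the input value, which gives (iii).
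\end{proof}

\begin{lemma}\label{counter}
Suppose that all three counters are in position $t$, where $0\le t<NM$. Then Algorithm~1 later switches the outputs of $\mcK_8$, $\mcK_7$, and $\mcK_6$ to $u_{t+1}$, in this order. After the last of these pivots, all three counters are in position $t+1$. During this period, a terminal changes value only at its own output pivot, from $Z_t$ to $Z_{t+1}$.
\end{lemma}

\begin{proof}
We follow the pivots made in the counters, by induction. Each has the largest gain among all counter actions. As long as one of these gains is positive, another such pivot must occur, by Proposition~\ref{known}(i).

Pivots in $\mcH$ affect the counters only through the input $P$ of $\mcK_8$. By Lemma~\ref{approx},
\[
v(T_1)-1\le v(P)\le v(T_2)+W .
\]
Thus the input value $V$ of a counter is within $10^{-3}Z_t$ of $Z_t$ until its output pivot, provided that the output pivots come in the stated order. Afterwards, $V\in[0.999Z_{t+1},1.001Z_t]$.

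The \emph{depth} of a state is the number of actions on its path to the input, with the output regarded as distinct from the input. If this path has $d\le8$ actions and total cost $C\le2\delta\bar Z$, then
\begin{equation}\label{depth}
|v(s)-(V+C-d\,\delta V)|\le28\delta^2V+8\delta C\le\delta .
\end{equation}
So Player~1 prefers small cost and large depth. A state $u_i$ has depth $2$ through an idle relay, depth $3$ through an active $w'_j$, and depth $L-1\ge5$ through an active $w_j$. Write $\mu=\mu_t\ge10^6\delta$. Work $i$ costs $L\mu_i$ up to an error of $\delta$. For $i>t$, both this cost and $\theta_i$ are at most $10^{-3}\mu$. All gains stated below are accurate to within $0.1\mu$.

We first consider a state $u_i$ that uses work $i$, where $i\in\{t-1,t\}$. Its actions of smaller index cost at least $\theta_{i-1}$ and are not improving. Its actions of larger index lead to relays with $Nj-2\ge i+N-1>t$, which are idle. Rest $i$ gives depth $3$ rather than $2$ and costs at most $10^{-3}\mu_{i+1}$, while $\delta V\ge0.999\mu_{i+1}$. By \eqref{depth}, rest $i$ is its unique best alternative.

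Before the output pivot of a counter, the following pivots have gain more than $999\mu$ until they are made.
\begin{enumerate}[label=(\alph*)]
\item If $u_{t-1}$ still uses work $t-1$, it moves to rest $t-1$.
\item The state $u_{t+1}=u_{t+1-2N}$ leaves its rest action, which costs $\theta_t$. Its unique best action is work $t+1$. Indeed, the relay of that action is active, and its other inexpensive actions give depth at most $3$.
\item The relays with $Nj-2=t$, if any, become active.
\end{enumerate}
None of these pivots changes the value of the output. Once (b) is made, the action $z\to u_{t+1}$ has gain $L\mu$. The remaining gains are bounded as follows:
\[
\begin{array}{ll}
\text{any other idle relay:}&(L-3)\mu\le5\mu,\\
\text{any other resting state $u_i$:}&(L-4)\mu\le4\mu,\\
\text{$u_t$, and the other actions of $z$:}&L\mu-(L-4)\mu=4\mu .
\end{array}
\]
After the output pivot, the first two bounds still hold. The states $z$ and $u_{t+1}$ have maximal depth and negligible path cost, so their gains are at most $0.1\mu$. Hence only $u_t$ can have gain above $5.1\mu$, and its pivot is to rest $t$.

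It follows that (a)--(c) are completed in all three counters first. The output pivots then occur in the order of their gains $8\mu,7\mu,6\mu$. The only other counter pivots between them move $u_t$ to rest $t$ in a counter whose output has already switched. The resulting configuration is position $t+1$, and \eqref{contract} gives the terminal values.
\end{proof}

\subsection{The number of iterations}

\begin{thm}\label{thm:iter}
For all sufficiently large $n$ and all $n\le m\le n^2$, there are a TBDFG with at most $n$ states and $m$ actions, and an initial strategy, from which Algorithm~1 makes $\Omega(nm^2)$ iterations. This holds for all tie-breaking rules and for any method of computing the optimal counter strategies. The costs and the discount factor are rationals of polynomial encoding length.
\end{thm}

\begin{proof}
Apply Lemma~\ref{counter} for $t=0,\dots,NM-1$. Consider the output pivot of $\mcK_6$ that leads to position $t+1$. Just before it, $h(T_2)=Z_t-Z_{t+1}>5U_1$. Its gain is the largest in the game and is at most $0.01$. By Lemma~\ref{approx} and integrality, no nominal gain is positive. Hence the strategy on $\mcH$ is ready, by Lemma~\ref{acyclic}(i).

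Just after this pivot, $h(T_2)=0$. As long as some nominal gain is positive, Lemma~\ref{approx} forces the algorithm to select an action of $\mcH$ with largest nominal gain. By Lemma~\ref{acyclic}(ii), it performs $M(N-1)$ sweeps before any counter moves again. The whole run therefore contains
\begin{equation}\label{sweeps}
N(N-1)M^2\ \text{ sweeps}
\end{equation}
of $2N$ iterations each.

The game has at most $CN$ states and $CNM$ actions for an absolute constant $C$. Take $N=\lfloor n/C\rfloor$ and $M=\min\{N,\lfloor m/n\rfloor\}$. Then $N^3M^2=\Omega(nm^2)$. All numbers in the game have $O(NM)$ bits.
\end{proof}

\section{A lower bound on the total number of pivot steps}\label{sec:pivot}

Step~2 of Algorithm~1 starts from a strategy that was optimal one pivot earlier, so one might expect it to be short. We show that it can take quadratically many pivots in half of the iterations of every sweep.

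The idea is to send the decrease at $P$ along two paths of different lengths. Discounting makes the two effects slightly different, and this difference leads Player~2 to repair its strategy in a bad order. For this to work, the two paths must be almost tied before each decrease, although the value of $P$ keeps falling. The counter $\mcK_8$ and the modified sixth bank maintain this near tie.

\subsection{Extension of the game}

We add an acyclic part $\mcR$, owned entirely by Player~2. Put
\[
\eta=4N\kappa,\qquad \varepsilon_i=100^{\,i-N-1}\eta\quad(0\le i\le N).
\]
Let $p_{0,0}=o_5$, $p_{1,0}=o_6$, and $p_{2,0}=o_7$, and denote their values by $s_0,s_1,s_2$. Add states $p_{r,l}\to p_{r,l-1}$ for $r\in\{0,1,2\}$ and $l\in[4N]$.

For each weight $\lambda\in\{1,3\}$, add a \emph{chain} $q_0,\dots,q_{4N}$ with the following actions:
\[
\begin{array}{lll}
\text{exit:}&q_l\to p_{l\bmod2,\,l}\ [\gamma^{l+1}l\eta]&(\text{all }l),\\
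\text{step:}&q_l\to q_{l-1}&(l\ge1),\\
\text{root:}&q_l\to p_{2,l}\ [-\gamma^{l+1}d_l]&(l\text{ even}),
\end{array}
\]
where $d_{4i}=2\lambda\varepsilon_i$ and $d_{4i-2}=\lambda\varepsilon_i$. Note that $0<d_l<\eta$. Finally, add $N$ \emph{echo} states, each with a zero-cost action to the \emph{head} $q_{4N}$ of each chain.

Write $\bar v(q_l)=\gamma^{-l-1}v(q_l)$. The exit, step, and root actions give this normalized value as
\begin{equation}\label{options}
s_{l\bmod2}+l\eta,\qquad \bar v(q_{l-1}),\qquad s_2-d_l,
\end{equation}
respectively. No action enters $\mcR$ from the rest of the game. Hence the game remains a TBDFG, and the analysis of Section~\ref{sec:iter} is unchanged.

\subsection{The cost of one counter strategy}

\begin{lemma}\label{response}
In every iteration of a sweep that moves a follower $f_k$ with $k$ odd, Step~2 of Algorithm~1 makes at least $N^2$ pivots.
\end{lemma}

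\begin{proof}
The sweeps in question are those counted in \eqref{sweeps}. Let $c\ge200N$ be the scale, and let $t$ be the common position of the counters.

\emph{The states outside $\mcR$.} Outside $\mcR$, the pivot at $f_k$ can affect only $f_k$, $P$, $\mcK_8$, and the fifth and sixth banks. Every follower has height at least $2c$, while $h(g_l)\le c/20$. So in these two banks each $y_l$ uses the base, and the output uses the mover of nominal cost $c$. These choices stay strictly optimal whichever follower $P$ uses. Thus $P$ is the only state outside $\mcR$ that can pivot in Step~2.

Before the iteration and throughout Step~2, \eqref{contract} gives
\[
s_0=\gamma c+\gamma^3v(P),\qquad
s_1=\gamma c+6\kappa c+\gamma^3\bigl((1-\gamma^8)Z_t+\gamma^8v(P)\bigr).
\]
Therefore
\begin{equation}\label{split}
s_1-s_0=\kappa\,\bigl(Z_t+6c-v(P)\bigr).
\end{equation}

\emph{The starting strategy.} Before the iteration, $P$ uses $f_k$ and $P'$ uses $f_{k+1}$. Their heights are $6c+2N-k$ and $6c+2N-k-1$. Hence $s_0,s_1>s_2+0.9$, and \eqref{split} gives $|s_1-s_0|\le2N\kappa<\eta$. By \eqref{options} and induction on $l$, the exit is the unique optimal action at every chain state. So Step~2 starts with all chain states on their exits.

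After $f_k$ moves, and until $P$ pivots, $v(P)$ is within $10^{-3}$ of $Z_t+2c$. Here we use the path estimate from the proof of Lemma~\ref{approx}, which holds for every profile. Put $E=4c+2N-k-1$. Then
\begin{equation}\label{after}
s_1-s_0\ge3\kappa c,\qquad |s_2-s_0-E|\le0.01,\qquad |s_2-s_1-E|\le0.01 .
\end{equation}
All odd followers now have height at most $6c+2N-k-2$. Thus the gain at $P$ is at most $E-0.9$. Moreover, $s_0,s_1<s_2-0.9$ throughout Step~2, even after $P$ pivots.

\emph{The order of repair.} Call an even chain state \emph{repaired} if it uses its root action. Call an odd chain state \emph{repaired} if it steps to a repaired state. We claim that, until all chain states are repaired, every pivot is a repair or an echo pivot, and that each even $q_l$ with $l\ge2$ is repaired before $q_{l-1}$.

Assume that this has held so far. If some chain state is not repaired, then a repair is available. By \eqref{after} and the choice of $\delta$, its gain is at least $E-0.1$, which exceeds the gain at $P$. By the induction hypothesis, an even state on its exit cannot step to a repaired state. So every chain pivot other than a repair has gain at most $|s_1-s_0|+\eta<1$. This proves the first part of the claim.

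For the second part, suppose that $l$ is even and that $q_l$ and $q_{l-1}$ both use their exits. Repairing $q_l$ has gain $\gamma^{l+1}X$. Repairing $q_{l-1}$, if it is possible, has gain $\gamma^lY$. Here
\[
X=s_2-d_l-s_0-l\eta\le5c,\qquad Y=s_2-d_{l-2}-s_1-(l-1)\eta .
\]
We have
\[
\gamma X-Y\ \ge\ (s_1-s_0)-2\eta-\delta X\ \ge\ 3\kappa c-8N\kappa-\kappa c\ >\ 0,
\]
where the first inequality uses $0<d_{l-2},d_l<\eta$, the second uses \eqref{after} and $\kappa\ge7\delta$, and the last uses $c\ge200N$. Thus $q_{l-1}$ is not selected, and the claim follows.

\emph{The slow run.} Once all chain states are repaired, no exit is improving again. The improving chain actions are the steps at even $l\ge2$, with gains $\gamma^{l+1}(d_l-d_{l-2})$. All powers of $\gamma$ that occur lie in $[0.999,1]$. Up to this factor, the gain is $\lambda\varepsilon_i$ at $l=4i$ and $0.98\lambda\varepsilon_i$ at $l=4i-2$. A step does not change the gains at smaller indices. Hence, for $i=N,\dots,1$, first $q_{4i}$ and $q_{4i-2}$ step in the chain of weight $3$, and then they step in the chain of weight $1$.

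After the two steps of weight $3$, the heads of weights $3$ and $1$ have normalized values $s_2-0.06\varepsilon_i$ and $s_2-2\varepsilon_i$. An echo on the chain of weight $1$ has gain more than $1.9\varepsilon_i$, while all chain gains are at most $\varepsilon_i$. So all echoes use the chain of weight $3$ before the next step.

After the two steps of weight $1$, these values are $s_2-6\varepsilon_{i-1}$ and $s_2-2\varepsilon_{i-1}$. Every echo has gain more than $3.9\varepsilon_{i-1}$, while all chain gains are at most $3\varepsilon_{i-1}$. So all $N$ echoes move. This happens for each $i\in[N]$.
\end{proof}

\subsection{The number of pivot steps}

\begin{thm}\label{thm:pivot}
For all sufficiently large $n$ and all $n\le m\le n^2$, there are a TBDFG with at most $n$ states, at most $m$ actions, and polynomial encoding length, and an initial strategy, from which Algorithm~1 makes $\Omega(n^3m^2)$ pivot steps under every tie-breaking rule.
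\end{thm}

\begin{proof}
By Lemma~\ref{response}, each sweep in \eqref{sweeps} costs at least $N^3$ pivots. The total is at least $N^4(N-1)M^2$. The part $\mcR$ adds $O(N)$ states and actions, and its costs have $O(N^2M)$ bits. Choose $N$ and $M$ as in Theorem~\ref{thm:iter}.
\end{proof}

\begin{cor}\label{separation}
Let $n$ be large and $n\le m\le n^2$. On TBDFGs with at most $n$ states and $m$ actions, the worst-case number of pivot steps of Algorithm~1 exceeds that of the backward SCC algorithm of \cite{msy} by a factor $\Omega(n/\log^2n)$.
\end{cor}

\begin{proof}
The SCC algorithm runs the largest-gain simplex method once on each component, with fixed values outside it. Redirect the outgoing actions to one zero-cost absorbing state, and add the discounted outside values to their costs. This gives a deterministic MDP with the same gains. Summing Proposition~\ref{known}(iii) over the components gives $O(n^2m^2\log^2n)$ pivot steps. Now apply Theorem~\ref{thm:pivot}.
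\end{proof}

\section{Sharpness of the lower bounds}\label{sec:upper}

Our construction creates $\Omega(m)$ cycles and spends $\Omega(nm)$ iterations on every second one. In this section we show that, for dense games, each of these two factors is optimal up to logarithms. The game is now an arbitrary TBDFG.

\subsection{Iterations between new cycles}

\begin{lemma}\label{stretch}
Let $\delta\le1/(8n)$ and $k_0<k_1$. Suppose that every cycle of Player~1 in $\pi_{k_1}$ belongs to $\pi_{k_0}$. Suppose also that either (a) no cycle of Player~1 is created between these profiles, or (b) $\pi_{k_1}$ is optimal. Then $k_1-k_0=O(nm\log n)$.
\end{lemma}

\begin{proof}
For $k_0\le k<k_1$, put $\phi_k=v_k-v_{k_1}\ge0$ and $G_k=\max_s\phi_k(s)>0$. Let $\bar c=r^{\pi_{k_1}}$. Every action $a=(s,s')$ of $\pi_k$ satisfies
\begin{equation}\label{phi}
\phi_k(s)=\bar c_a+\gamma\phi_k(s').
\end{equation}
Since $\bar c_a\le0$ for Player~2, the function $\phi_k$ vanishes on that player's cycles in $\pi_k$. By assumption and monotonicity, it also vanishes on the cycles of Player~1 in $\pi_{k_1}$.

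Follow the profile $(\sigma_{k_1},\tau_k)$ from a state where $\phi_k=G_k$. An action of Player~1 on this walk has $\bar c_a=0$ and gain at most $\Delta_k$, so $\phi_k$ falls by at most $\Delta_k$ along it. Along an action of Player~2, it does not fall. By the forward property, the walk reaches one of the cycles just described. Hence
\begin{equation}\label{dense}
\text{an open subinterval of $[0,G_k]$ without values of $\phi_k$ has length at most $\Delta_k$.}
\end{equation}

For an integer power of two $X$, call an action \emph{large} if $X/(16n)\le|\bar c_a|\le X$. In case (a), a \emph{witness} is a cycle of $\pi_{k_0}$ on which the maximum of $\phi_{k_0}$ lies in $[X/16,X]$. In case (b), a witness is an action with $\delta X/16\le\bar c_a\le n\delta X$. Let $Q_X$ be the number of large actions plus the number of witnesses. Then $\sum_XQ_X=O(m\log n)$.

Suppose that $X/2<G_k\le X$. Every cycle $C$ of $\pi_k$ on which $\phi_k$ reaches $X/16$ belongs to Player~1 and has its own witness. In case (a), the witness is $C$ itself. In case (b), it is an action of $C$ with largest $\bar c_a$. Indeed, $\bar c\ge0$ on $C$, and \eqref{phi} gives
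\[
\delta\max_{s\in C}\phi_k(s)\le\max_{a\in C}\bar c_a\le\sum_{a\in C}\bar c_a=\delta\sum_{s\in C}\phi_k(s)\le n\delta X .
\]

Delete the large actions from the graph of $\pi_k$. By \eqref{phi}, every remaining action has $|\bar c_a|<X/(16n)$ and
\[
|\phi_k(s)-\phi_k(s')|\le X/(16n)+\delta G_k\le G_k/(4n).
\]
So the intervals spanned by $\phi_k$ on the connected components have total length at most $G_k/4$. Each component contains a cycle or the source of a deleted action. Hence all but $Q_X$ of these intervals meet $[0,G_k/8]$. Together with $[0,G_k/8]$, they form at most $Q_X+1$ intervals, of total length at most $3G_k/8$, that contain $0$ and $G_k$. By \eqref{dense},
\[
Q_X\Delta_k\ge5G_k/8\ge X/4 .
\]
The sum $\sum_s\phi_k(s)$ is at most $nX$, and by \eqref{drop} it falls by at least $\Delta_k$. Thus at most $4nQ_X$ iterations have $X/2<G_k\le X$. Summing over $X$ proves the lemma.
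\end{proof}

\subsection{The number of new cycles}

\begin{lemma}\label{cycles}
If $\delta\le1/(8n)$, then Algorithm~1 creates $O(m\log n+n^2\log^2n)$ cycles of Player~1.
\end{lemma}

\begin{proof}
Now put $\phi_k=v_k-v^*$, and let $\bar c$ be the reduced costs at $v^*$. These are nonnegative for Player~1 and nonpositive for Player~2. At a state that maximizes $\phi_k$, consider an optimal action if the state is in $\mcS^1$, and the action of $\tau_k$ otherwise. This gives $\delta\max_s\phi_k(s)\le\Delta_k$.

Suppose that the pivot from $\sigma_k$ to $\sigma_{k+1}$ creates a cycle $C$. Write $\Delta=\Delta_k$ and $Y=\sum_{a\in C}\bar c_a$. Then $Y=\delta\sum_{s\in C}\phi_{k+1}(s)\le|C|\Delta$. If $Y=0$, the pivot state reaches its optimal value, which happens at most $n$ times. Assume that $Y>0$. Since $\gamma^n\ge7/8$, every $s\in C$ satisfies
\[
\frac78\,\frac{Y}{1-\gamma^{|C|}}\le\phi_{k+1}(s)\le\frac{Y}{1-\gamma^{|C|}},\qquad
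\phi_k(s)-\phi_{k+1}(s)\ge\frac78\,\frac{\Delta}{1-\gamma^{|C|}} .
\]
Consequently,
\begin{equation}\label{progress}
\frac Y{2n}\le\delta\phi_{k+1}(s)\le Y,\qquad
\ln\frac{\phi_k(s)}{\phi_{k+1}(s)}\ge\frac12\min\Bigl\{1,\frac\Delta Y\Bigr\}.
\end{equation}

We charge this cycle to a set of \emph{items}. Take each $a\in C$ with $\bar c_a\ge Y/(2n)$. Let $s$ be its source, and put $h_a=\lceil\bar c_a/(8\Delta)\rceil\le|C|$. Select the item $a$. For $2\le i\le h_a$, also select the item $(s,s_i,\lfloor\log_2i\rfloor)$, where $s_i$ is the $i$-th successor of $s$ on $C$. The selected items are distinct, and there are at least $\max\{1,Y/(16\Delta)\}$ of them. Divide one unit of charge equally among them. By \eqref{progress}, an item with source $s$ receives at most $32\ln(\phi_k(s)/\phi_{k+1}(s))$.

Each item has a fixed \emph{size} $D$. For an action $a$, it is $\bar c_a$. For $(s,s',p)$, it is the least $\bar c$-length of a walk from $s$ to $s'$ with fewer than $2^{p+1}$ actions, all of Player~1. We claim that every selected item satisfies
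\[
Y/(8n)\le D\le Y .
\]
This is clear for actions. For triples, the upper bound follows by walking along $C$. For the lower bound, $h_a\ge2$ implies $i\le\bar c_a/(4\Delta)$. Under $\pi_k$, all gains of Player~1 are at most $\Delta$, and those on $C$ are nonnegative. Since $\delta\phi_k\le\Delta$, we obtain
\[
\bar c_a+\phi_k(s_i)-i\Delta\ \le\ \phi_k(s)\ \le\ D+2i\Delta+\phi_k(s_i),
\]
where the first inequality follows $C$ and the second follows a walk that attains $D$. Thus $D\ge\bar c_a-3i\Delta\ge\bar c_a/4$, which proves the claim.

By \eqref{progress}, whenever an item is charged, its source has $\delta\phi_{k+1}(s)\in[D/(2n),8nD]$. Its first charge is at most $1$. Since $\phi_k(s)$ is nonincreasing, its later charges sum to at most $32\ln(16n^2)$. There are at most $m+n^2\log_2n$ items, and the lemma follows.
\end{proof}

\subsection{Worst-case complexity}

\begin{thm}\label{thm:upper}
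On every TBDFG with a uniform discount factor, Algorithm~1 makes $O(n^3m\log^3n)$ iterations and $O(n^4m^2\log^4n)$ pivot steps. The largest number of iterations over all TBDFGs with at most $n$ states, all discount factors, and all initial strategies is $\Omega(n^5)$ and $O(n^5\log^3n)$.
\end{thm}

\begin{proof}
Among parallel actions, only one that is best for its owner can be pivoted in. After identifying parallel actions of equal cost and deleting the actions that the run never uses, we may assume $m\le n^2+n$. Also, each execution of Step~2 is a run of Algorithm~1 on a one-player game, after negating the costs.

If $\delta>1/(8n)$, Proposition~\ref{known}(ii) bounds both the number of iterations and the length of each Step~2 by $O(n^2m\log n)$. This suffices. Assume that $\delta\le1/(8n)$. Then Lemma~\ref{stretch}(a) and Lemma~\ref{cycles} give $O(n^3m\log^3n)$ iterations.

A cycle of Player~2 in $\pi_k$ is never broken. Indeed, its states start the next Step~2 with their values in $v_k$. A pivot at one of them would raise its value, contradicting $v_{k+1}\le v_k$. Since the cycles of a profile are disjoint, at most $n$ executions of Step~2 end with a new cycle of Player~2. Proposition~\ref{known}(iii) bounds each of them by $O(n^2m^2\log^2n)$ pivots. In every other execution, the forward property shows that all final cycles are present at the start. Lemma~\ref{stretch}(b) bounds its length by $O(nm\log n)$. Summing gives the pivot bound.

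The last statement follows from $m\le n^2+n$ and Theorem~\ref{thm:iter} with $m=n^2$.
\end{proof}

\section{Summary of contributions}\label{sec:summary}

For $n\le m\le n^2$, and with the discount factor part of the input, simple strategy iteration can need $\Omega(nm^2)$ iterations and $\Omega(n^3m^2)$ pivot steps on forward games. The first bound determines the worst-case number of iterations on $n$ states as $n^5$, up to a factor $\log^3n$. The second shows that the worst-case advantage of the SCC algorithm of \cite{msy} cannot be removed by a better analysis of the general method. Two gaps remain in the bounds proved here, apart from logarithmic factors. For sparse games, the worst-case number of iterations lies between $nm^2$ and $n^3m$. The worst-case number of pivot steps lies between $n^3m^2$ and $n^4m^2$.

\begin{thebibliography}{99}

\bibitem{friedmann} O.~Friedmann. An exponential lower bound for the latest deterministic strategy iteration algorithms. \emph{Logical Methods in Computer Science}, 7(3), 2011.

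\bibitem{hkz} T.~D. Hansen, H.~Kaplan, and U.~Zwick. Dantzig's pivoting rule for shortest paths, deterministic MDPs, and minimum cost to time ratio cycles. In \emph{Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms}, 2014.

\bibitem{hmz} T.~D. Hansen, P.~B. Miltersen, and U.~Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. \emph{Journal of the ACM}, 60(1):1--16, 2013.

\bibitem{jwy} Z.~Jia, Z.~Wen, and Y.~Ye. Towards solving 2-TBSG efficiently. \emph{Optimization Methods and Software}, 35(4):706--721, 2020.

\bibitem{mei} S.~Mei. Simple strategy-iteration with Dantzig's rule is not strongly polynomial on turn-based deterministic games. arXiv:2610.27386, 2026.

\bibitem{msy} S.~Mei, C.~Sun, and Y.~Ye. The simple strategy-iteration method is strongly polynomial for the turn-based deterministic forward game. arXiv:2606.29568, 2026.

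\bibitem{py} I.~Post and Y.~Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. \emph{Mathematics of Operations Research}, 40(4):859--868, 2015.

\bibitem{qy} X.~Qiao and T.~Yao. A common exponential lower bound for Dantzig and modified simplex in deterministic discounted games. arXiv:2611.22977, 2026.

\bibitem{shapley} L.~S. Shapley. Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39(10):1095--1100, 1953.

\bibitem{ye} Y.~Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Mathematics of Operations Research}, 36(4):593--603, 2011.

\bibitem{zy} H.~Zhong and Y.~Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.

\end{thebibliography}

\end{document}
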